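# Optimal Hard Alignment of Pre-Trained Features with a Shared Head

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated feature fusion, each client's representation passes through its own alignment matrix and then through a weight matrix shared by all clients. The alignment may be a free matrix (soft) or a permutation (hard). Ma, Hoang and Chen (2023) observed that the two perform alike, although a permutation has no real parameters. We determine how accurately hard alignment can reproduce soft alignment. Suppose that a client's representations lie in an arbitrary subspace $V\subset\mathbb R^d$ and that the shared matrix has $r$ columns. With many such clients, the best error is $e^{-\kappa/r}$, up to an explicit correction in the exponent. Here $\kappa$ is the least value, over subspaces $E\subset V$, of the logarithm of the number of ways in which permutations act on $E$, divided by $\dim E$. A shared matrix drawn without looking at the clients attains this exponent, and training the matrix cannot improve it. For generic $p$-dimensional features the error is $(d!)^{-(1+o(1))/(pr)}$. For fixed $p$ and $r$, a polynomial-time algorithm attains any fixed fraction of that exponent.

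## 1 Introduction

Models trained in isolation do not order their neurons consistently. The federated feature fusion (F³) framework of Ma, Hoang and Chen (2023) therefore multiplies each client's representation by a learned matrix $P_i$ before passing it to a graph neural network. Their motivation calls for a permutation, but their main model uses a free matrix. Their supplement compares the two choices and reports similar accuracy on four datasets.

The two model classes look very different. A free matrix lets each client send any linear function of its features. A permutation only lets it rearrange weights that every other client must also use. This suggests the following question:

**How much is lost when every alignment is required to be a permutation?**

**Main Contribution.** We answer the question for arbitrary low-dimensional features. We assume no probability model for them and no hidden matching between the neurons of different clients. The loss is determined by how many different permuted copies the features have. The permutation ambiguity that makes alignment necessary thus also measures how expressive hard alignment is.

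A counting argument gives the lower bound. Matching it raises two difficulties.

**C1. One weight matrix must serve clients with unrelated geometries.** Every weight must be used exactly once by every client, and a client's neurons may be duplicated or badly conditioned.

**C2. Different permutations give dependent outputs.** A small fraction of the permutations will not suffice, and the failure probability must be small enough to cover all clients.

We address **C1** with a short list of geometrically decreasing weights, with which a client can steer its output to any point of a fine grid. We address **C2** by making the other weights Gaussian. Modulo the grid, two permutations then give almost independent outputs, unless they act identically on part of the feature space. The paper makes three contributions.

**1.** We define the capacity of a feature subspace and prove upper and lower bounds showing that it gives the error exponent of hard alignment (Section 3).

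**2.** We construct a shared matrix that attains this exponent (Sections 4 and 5), and give a polynomial-time version for generic features (Section 5).

**3.** We compute the exponent for generic and saturated features, and identify features on which hard alignment is much weaker (Section 7).

Proofs are in the appendices.

## 2 Problem Formulation

**Global Model.** Client $i\in[n]$ supplies $h^i\in\mathbb R^d$, where $d\ge2$. The logits of F³ are
$$
\tfrac1n\mathbf 1^\top\widehat A\,\mathrm{ReLU}(\widehat A\,\mathbf H\,W_0)\,W_1,
$$
where $\widehat A$ is the normalized consensus graph and row $i$ of $\mathbf H$ is $(P_ih^i)^\top$. We call $W_0\in\mathbb R^{d\times r}$, with $r\le d$, the *head*, and call its columns *channels*.

The head and the alignments enter only through the *messages* $W_0^\top P_ih^i$. Under soft alignment, the matrices $M_i=P_i^\top W_0$ are arbitrary. Under hard alignment, they are row permutations of one matrix.

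**Alignment Gap.** Let the representations of client $i$ lie in a $p$-dimensional subspace $V_i$ with orthonormal basis $U_i\in\mathbb R^{d\times p}$. Unmarked norms are Euclidean or operator norms. Define
$$
\mathrm{Gap}\ \triangleq\ \sup_{\|M_1\|,\dots,\|M_n\|\le1}\ \ \inf_{W,\,P_1,\dots,P_n}\ \ \max_i\ \big\|U_i^\top(P_i^\top W-M_i)\big\|, \tag{1}
$$
where $W\in\mathbb R^{d\times r}$ and the $P_i$ are permutation matrices.

If $\|h^i\|\le1$, an error $\varepsilon$ in (1) changes the logits by at most $\|\widehat A\|^2\|W_1\|\varepsilon$. Upper bounds on the gap therefore apply to predictions, for every graph.

If the $V_i$ are linearly independent, which requires $np\le d$, the head alone fits every client and the gap is zero. We study the case of many clients.

**One Client.** Drop the index $i$ and write $u_1,\dots,u_d\in\mathbb R^p$ for the rows of $U$. A permutation gives neuron $a$ a row $w_{\pi(a)}$ of the head. The client wants
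$$
\sum_{a=1}^d u_a\,w_{\pi(a)}^\top\ \approx\ T, \tag{2}
$$
where $T=U^\top M$. A *target* is any $T\in\mathbb R^{p\times r}$ with $\|T\|\le1$. The *error* is the norm of the difference in (2).

**Data Example.** The experiments of Ma et al. use $d=16$, $r=8$, and between 43 and 325 clients. The representations are penultimate layers of classifiers with two or four classes. Under neural collapse (Papyan et al., 2020), such representations concentrate on the span of the class means, which motivates taking $p$ small. Our bounds become informative only for wider representations than those used there.

## 3 The Price of Hard Alignment

**Definition 1.** Neurons $a,b$ are *tied* on a subspace $E$ if $h_a=h_b$ for all $h\in E$. If the classes of tied neurons have sizes $d_1,\dots,d_k$, let
$$
H(E)\triangleq\log\frac{d!}{d_1!\cdots d_k!},\qquad
\kappa_\Delta(V)\triangleq\min_{0\ne E\subset V}\frac{H(E)-\Delta}{\dim E}.
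$$
We call $\kappa(V)=\kappa_0(V)$ the **capacity** of $V$.

Exactly $d!\,e^{-H(E)}$ permutations fix $E$ pointwise. Permutations therefore have $e^{H(E)}$ distinct restrictions to $E$.

**Definition 2.** For $0<\eta\le1$, the subspace $V$ is **$\eta$-separated** if every matrix whose rows are linearly independent differences $u_a-u_b$ has least singular value at least $\eta$.

Every subspace is $\eta$-separated for some $\eta>0$, and only $\log(1/\eta)$ enters the error exponents.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$ and
$$
\Delta=C\,p^2r\,\log d\,\log\frac{pr}{\eta\delta}.
$$
There is a random head, whose law depends only on $d,p,r,\eta,\delta$, such that for every $\eta$-separated $V$ with $\kappa_\Delta(V)>0$ and every target,
$$
\Pr\Big(\text{some permutation has error at most }e^{-\kappa_\Delta(V)/r}\Big)\ge1-\delta.
$$
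If all $V_i$ are $\eta$-separated, taking $\delta=1/(2n)$ gives $\mathrm{Gap}\le\max_i e^{-\kappa_\Delta(V_i)/r}$.

**Theorem 2.** Let $0\ne E_i\subset V_i$ and suppose that $J=\sum_i\dim E_i>d$. Then
$$
\mathrm{Gap}\ \ge\ \frac{1}{\sqrt{pr}\,(dr+1)}\exp\left(-\frac{\sum_iH(E_i)}{r(J-d)}\right).
$$

Choose each $E_i$ to attain the capacity, and note that $\kappa_\Delta\ge\kappa-\Delta$. This gives the main conclusion.

**Corollary 3.** Suppose that $n>d$ and that all $V_i$ are $\eta$-separated with capacity $\kappa$. With $\delta=1/(2n)$,
$$
\kappa-\Delta\ \le\ r\log\frac1{\mathrm{Gap}}\ \le\ \kappa+\Delta+\frac{\kappa d}{n-d}.
$$

**Discussion.** For fixed $p,r$, and for $n$ and $1/\eta$ polynomial in $d$, we have $\Delta=O(\log^2d)$. The capacity can be of order $d\log d$. The last term is $o(\kappa)$ when $n/d\to\infty$, and is at most one when $n\ge d^3$. If capacities differ, Theorem 2 can be applied to the subset of clients with the smallest capacities.

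The head in Theorem 2 may depend on all clients and targets, while the head in Theorem 1 depends on none. Training the head thus cannot improve the leading exponent, and a new client can join by choosing only a permutation.

If a representation lies at distance $\gamma$ from $V$, its error grows by at most $(1+\|W\|)\gamma$. The head can be taken with norm polynomial in $d,n,1/\eta$. Appendix G gives a weaker rate with no low-rank assumption.

**Algorithm 1** (the construction behind Theorem 1).

1. Form a head from the steering rows of Section 4 and independent Gaussian rows.
2. For each client, reserve neurons for the steering rows, and reserve $2p$ further *anchor* neurons for fixed Gaussian rows.
3. For each assignment of the other Gaussian rows, round the residual in (2) to a grid and steer to that grid point.
4. Return the assignment with the smallest error.

## 4 Steering with Fixed Weights

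Give neurons $a,b$ the rows $+\omega e_c$ and $-\omega e_c$, in either order. They contribute $\pm\omega(u_a-u_b)$ to channel $c$. We use these signs as the digits of a multidimensional binary expansion.

For $\rho>0$ and an integer $L\ge1$, put $\omega_\ell=2^{1-\ell}\rho/\eta$. The **steering rows** consist of $2p^2$ copies of each of $\pm\omega_\ell e_c$, for every $\ell\in[L]$ and $c\in[r]$. Their number is $s=4p^2rL$.

Let $q(V)$ be the least $q$ such that some nonzero $h\in V$ is constant on $d-q$ neurons. For that $h$,
$$
H(\operatorname{span}h)\le q(V)\log d. \tag{3}
$$

**Theorem 4.** Let $V$ be $\eta$-separated with $q(V)\ge s$. There are $r$ disjoint groups of $s/r$ neurons with the following property. For every channel $c$ and every $\|y\|\le\rho$, the steering rows of channel $c$ can be assigned to group $c$ so that their contribution $\nu_c(y)$ satisfies
$$
\|\nu_c(y)-y\|\le2^{2-L}p\rho/\eta .
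$$
If $q(V)\ge s+2p$, the remaining neurons contain $p$ disjoint pairs with linearly independent differences.

**Discussion.** Padding the steering rows with zeros gives one deterministic head for all such clients and all targets. For fixed $p,r$, its accuracy can be exponential in $q(V)$. It extracts only a bounded number of bits from each neuron, however, and does not reach the capacity. We use it only to reach polynomial accuracy.

## 5 Using All the Permutations

**A. Searching Modulo a Grid.** For $0<\delta\le1/2$, set
$$
R=\frac{4pr}{\delta},\qquad \lambda=\frac{\delta\eta^2}{60pr},\qquad
\Lambda=\Big(\frac{3R\sqrt p}{\eta}\Big)^{2pr},\qquad \mathcal G=\lambda\mathbb Z^p\cap[-R,R]^p .
$$
Fix an $\eta$-separated $V$, a target $T$, and the following data:

- $p$ disjoint anchor pairs with linearly independent differences;
- a pool $F$ of other neurons and an integer $1\le t\le|F|$;
- maps $\nu_c:\mathcal G\to\mathbb R^p$ with $\|\nu_c(z)-z\|_\infty\le\lambda/4$.

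Then draw independent $N(0,I_r)$ rows: one row $\tilde g_a$ for each anchor, and $g_1,\dots,g_t$. A *placement* is an injection $\sigma:[t]\to F$. It contributes
$$
X_\sigma=\sum_{a\text{ anchor}}u_a\tilde g_a^\top+\sum_{k=1}^t u_{\sigma(k)}g_k^\top .
$$
Let $z_c$ be the point of $\lambda\mathbb Z^p$ nearest to column $c$ of $T-X_\sigma$. Call $\sigma$ *$\varepsilon$-good* if, for every $c$, we have $z_c\in\mathcal G$ and that column is within $2\varepsilon$ of $\nu_c(z_c)$ in maximum norm. After steering, a good placement has error at most $2\sqrt{pr}\,\varepsilon$.

Two placements act identically on the subspace
$$
E(\sigma,\sigma')\triangleq\{h\in V:\ h_{\sigma(k)}=h_{\sigma'(k)}\text{ for all }k\}.
$$

**Theorem 5.** For every $\varepsilon>0$, an $\varepsilon$-good placement exists with probability at least $1-\delta/2-B$, where
$$
B=\Lambda\ \mathbb E\Big[\varepsilon^{-r\dim E(\sigma,\sigma')}\,\mathbf 1\{E(\sigma,\sigma')\ne0\}\Big] \tag{4}
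$$
and $\sigma,\sigma'$ are independent uniform placements.

**Discussion.** Two random permutations agree on $E$ with probability $e^{-H(E)}$, and (4) charges $\varepsilon^{-r\dim E}$ for this event. Balancing these quantities for every $E$ produces the minimum in Definition 1.

**B. Searching in Polynomial Time.** Algorithm 1 uses exhaustive search. For generic features, it can be replaced by many rounds that each place a constant number of rows.

**Theorem 6.** Fix $p,r,k\ge1$ and $0<\xi<1/4$, and let $d$ be large. There are a random head and an algorithm using $d^{O(1/\xi)}$ real arithmetic operations with the following property. Let $V$ be a uniformly random $p$-dimensional subspace, and let $(V,T)$ be independent of the head. With probability at least $1-d^{-k}$, the algorithm finds a permutation with error at most
$$
(d!)^{-(1-3\xi)/(pr)}.
$$
The implied constant depends only on $p,r,k$.

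## 6 Related Work

Neuron matching is a standard step in model fusion (Yurochkin et al., 2019; Singh and Jaggi, 2020; Ainsworth et al., 2023). Those methods pair similar neurons of different networks. Ma et al. (2023) instead learn alignments through the prediction loss, and compare the hard and soft versions empirically. Our results concern that setting, in which paired neurons need not be similar.

Training by permuting fixed weights was proposed by Qiu and Suda (2020). Cai et al. (2025) proved that it gives universal approximation for one-dimensional ReLU networks. Permutations also serve as codewords in source coding (Berger et al., 1972) and frame quantization (Nguyen et al., 2011). These works do not determine the optimal error for a prescribed family of features.

The closest quantitative results concern random subset sums. Lueker (1998) proved exponential accuracy in one dimension, which Pensia et al. (2020) applied to pruning. Becchetti et al. (2022) and Borst et al. (2023) treat higher dimensions, with polynomial losses in the dimension. Those results require independent random summands, and a subset carries at most one bit per summand. Theorem 1 allows arbitrary fixed features and has the optimal leading constant. For generic features it extracts $(1-o(1))\log_2d$ bits per neuron.

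Several ingredients of our proofs are classical. Maximum-volume bases are the barycentric spanners of Awerbuch and Kleinberg (2004). Rounding at a vertex of a polytope follows Beck and Fiala (1981) and Bárány and Grinberg (1981). Geometric weights give exponential accuracy in the frame quantizers of Chou and Güntürk (2016). Section 5 adapts the pairwise independence of modular subset sums (Impagliazzo and Naor, 1996) and the coarse lattices of Zamir et al. (2002).

## 7 Examples

**Theorem 7.** Fix $p,r$ and let $d\to\infty$, with $n$ polynomial in $d$ and $n/d\to\infty$. If every client has features of the stated type, the following bounds hold.

| Feature subspace | Capacity | Gap |
|---|---|---|
| **A:** uniformly random | $\frac1p\log d!-O(1)$ | $(d!)^{-(1+o(1))/(pr)}$ with probability $1-o(1)$ |
| **B:** has a basis whose rows take each value in $\{\pm1\}^p$ equally often | $d\log2-O(\log d)$ | $2^{-(1+o(1))d/r}$ |
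| **C:** contains a vector with exactly two distinct entries | at most $d\log 2$ | at least $2^{-(1+o(1))d/r}$ |
| **D:** contains a one-hot or a nonzero constant vector | at most $\log d$ | at least $d^{-O(1)}$ |

The gap in **A** also holds for growing $p,r$, provided that $p^3r\log d=o(d)$.

**Impact of Saturation.** Row **B** models neurons saturated at $\pm1$. Saturation removes the factor $\log d$ from the exponent, which then no longer depends on $p$.

**Impact of One Direction.** In row **C**, all $d!$ permutations may act differently on $V$. A single two-valued direction still limits the accuracy. Counting permutations on $V$ alone would therefore give the wrong answer.

## 8 Conclusion

With many clients, the accuracy of hard alignment is set by the part of the feature space with the fewest permuted copies per dimension. For wide generic features, permutations reproduce any soft alignment with superexponentially small error.

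The lower bound concerns the messages, and does not exclude compensation by later layers. The upper bounds use a designed head and combinatorial search. Whether gradient training of a Sinkhorn relaxation reaches comparable accuracy remains open.

## Appendix A. Proof of Theorem 4

**Choosing the neurons.** A *basis* will mean $p$ disjoint pairs of neurons with linearly independent differences. Select $2prL$ bases in succession. At each step, maximize the absolute determinant of the differences over the unused neurons.

A basis is always available. Given fewer than $p$ independent differences, choose $x\ne0$ orthogonal to them. Fewer than $q(V)$ neurons are in use, so $Ux$ is not constant on the others. Some unused pair therefore has $\langle u_a-u_b,x\rangle\ne0$ and extends the family. The same argument supplies one more basis when $q(V)\ge s+2p$.

For a family $\mathcal B$ of vectors, write $Z(\mathcal B)=\{\sum_{v\in\mathcal B}x_vv:|x_v|\le1\}$. Suppose that a difference $v$ is selected after the basis $\mathcal B$. Its pair could have replaced any pair of $\mathcal B$. Maximality and Cramer's rule then give $v\in Z(\mathcal B)$.

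Give each channel $2pL$ consecutive bases and divide them into $L$ levels of $2p$ consecutive bases. Number the levels in reverse order of selection, so that level 1 is selected last. Let $Z_\ell$ be the sum of the sets $Z(\mathcal B)$ over the bases in level $\ell$. Then
$$
2p\,v\in Z_{\ell+1}\quad\text{for every difference }v\text{ in level }\ell<L. \tag{5}
$$

**Choosing the signs.** By separation, $Z_1$ contains the ball of radius $\eta$. Hence $y_1=y$ lies in $\omega_1Z_1$.

Suppose that $y_\ell\in\omega_\ell Z_\ell$, and let $v_j$ be the differences in level $\ell$. The polytope
$$
\Big\{x\in[-1,1]^{2p^2}:\ \omega_\ell\sum_jx_jv_j=y_\ell\Big\}
$$
is nonempty. At a vertex, at most $p$ coordinates lie in $(-1,1)$. Round these to the nearest signs, and assign the rows $\pm\omega_\ell e_c$ accordingly.

The new residual $y_{\ell+1}$ is $\omega_\ell$ times a combination of at most $p$ of the $v_j$, with coefficients in $[-1,1]$. If $\ell<L$, then (5), convexity and symmetry give
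$$
y_{\ell+1}\in\tfrac12\omega_\ell Z_{\ell+1}=\omega_{\ell+1}Z_{\ell+1}.
$$
Since $\|v_j\|\le2$, the final residual has norm at most $2p\omega_L=2^{2-L}p\rho/\eta$. ∎

## Appendix B. Proof of Theorem 5

### B.1 Gaussian mass of an evenly spread set

**Lemma 8.** Tile $\mathbb R^m$ by a grid of cubes of side $\lambda$. Let $\Omega$ be a union of tiles, and let $S\subset\Omega$ occupy a fraction $\beta$ of each of them. Let $X$ be Gaussian with covariance at least $\tau^2I$, and suppose that $\alpha=\lambda/\tau\le1$. Then
$$
\beta\big[(1-\alpha)^m-\Pr(X\notin\Omega)\big]\le\Pr(X\in S)\le\beta(1+\alpha)^m .
$$

**Proof.** The law of $X$ is a mixture of translates of $N(0,\tau^2I)$, and both inequalities are preserved by mixtures. We may therefore take $X\sim N(0,I)$ and tiles of side $\alpha$.

Let $f$ be the standard normal density. Let $f^+(x)$ and $f^-(x)$ be its maximum and minimum on $[x-\alpha,x+\alpha]$. Then
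$$
\int f^+=1+2\alpha f(0)\le1+\alpha,\qquad \int f^-=1-\int_{-\alpha}^{\alpha}f\ge1-\alpha .
$$
If $x,y$ lie in one tile $Q\subset\Omega$, the density of $X$ at $x$ lies between $\prod_kf^-(y_k)$ and $\prod_kf^+(y_k)$. Integrating over $x\in S\cap Q$ and averaging over $y\in Q$ gives
$$
\beta\int_Q\prod_kf^-(y_k)\,dy\le\Pr(X\in S\cap Q)\le\beta\int_Q\prod_kf^+(y_k)\,dy.
$$
Sum over the tiles of $\Omega$, and use $f^-\le f$ on its complement. ∎

### B.2 The two moments

Put $\theta=\delta/(12r)$ and $\tau=\eta^2/5$, so that $p\lambda/\tau=\theta$. Let $\Omega$ be the union of the cubes of side $\lambda$ centered on $\mathcal G$.

The channels are independent. In one channel, write the column of $X_\sigma$ as $Z+Y_\sigma$, where $Z$ is the contribution of the anchors. The vector $Z$ is independent of all the $Y_\sigma$. We have
$$
u_au_a^\top+u_bu_b^\top\succeq\tfrac12(u_a-u_b)(u_a-u_b)^\top
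$$
and $\sum_au_au_a^\top=I$. Hence
$$
\operatorname{Cov}Z\succeq\tfrac12\eta^2I,\qquad \operatorname{Cov}(Z+Y_\sigma)\preceq I .
$$
The entries of $T$ lie in $[-1,1]$. By Chebyshev's inequality, a given column of $T-X_\sigma$ falls outside $\Omega$ with probability at most $p/(R-2)^2\le\theta$.

If $\varepsilon>\lambda/2$, a fixed placement is good whenever all its columns fall in $\Omega$, because $3\lambda/4\le2\varepsilon$. This has probability at least $1-r\theta$, which proves the theorem in that case.

Assume now that $\varepsilon\le\lambda/2$, and put
$$
S_c=\bigcup_{z\in\mathcal G}\big(\nu_c(z)+[-\varepsilon/2,\varepsilon/2]^p\big).
$$
Each small cube lies in the tile of its grid point. Thus $S_c$ occupies a fraction $\beta=(\varepsilon/\lambda)^p$ of each tile of $\Omega$.

Say that $\sigma$ *hits* channel $c$ if column $c$ of $T-X_\sigma$ lies in $S_c$. Apart from null boundary events, a placement that hits every channel is good. Lemma 8 gives
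$$
\Pr(\sigma\text{ hits }c)\ge\beta(1-2\theta). \tag{6}
$$

Fix two placements and let $j=\dim E(\sigma,\sigma')$. The vector $D=Y_\sigma-Y_{\sigma'}$ has covariance $\sum_kv_kv_k^\top$, where $v_k=u_{\sigma(k)}-u_{\sigma'(k)}$. These differences span a space of dimension $p-j$. Applying separation to a maximal independent subfamily shows that the covariance is at least $\eta^2I$ on this span.

**Case $j=0$.** For $x,y\in\mathbb R^p$, let $v$ be the standard deviation of
$$
\langle x,Z+Y_\sigma\rangle+\langle y,Z+Y_{\sigma'}\rangle
=\langle x+y,Z\rangle+\big(\langle x+y,Y_{\sigma'}\rangle+\langle x,D\rangle\big).
$$
The two terms on the right are independent, so each has standard deviation at most $v$. It follows that
$$
\|x+y\|\le\sqrt2\,v/\eta,\qquad \eta\|x\|\le v+\|x+y\|.
$$
Thus $\|x\|\le(1+\sqrt2)v/\eta^2$ and $\|y\|\le(1+2\sqrt2)v/\eta^2$, and so $\|(x,y)\|\le v/\tau$.

The joint covariance of the two columns is therefore at least $\tau^2I_{2p}$. Lemma 8, applied to $S_c\times S_c$, gives
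$$
\Pr(\sigma,\sigma'\text{ both hit }c)\le\beta^2e^{2\theta}. \tag{7}
$$

**Case $j\ge1$.** There are at most $(3R/\lambda)^{2p}$ choices of the two small cubes that are hit. Fix one choice.

The vector $D$ must then lie in a given ball of radius $\sqrt p\,\varepsilon$. Its density on its support is at most $(\sqrt{2\pi}\,\eta)^{-(p-j)}$, so this has probability at most $(\sqrt p\,\varepsilon/\eta)^{p-j}$. Given $Y_\sigma$ and $Y_{\sigma'}$, the vector $Z$ must lie in a given cube of side $\varepsilon$. This has probability at most $(\varepsilon/\eta)^p$. Therefore
$$
\Pr(\sigma,\sigma'\text{ both hit }c)\le\beta^2\Big(\frac{3R\sqrt p}{\eta}\Big)^{2p}\varepsilon^{-j}. \tag{8}
$$

Let $N$ count the placements that hit every channel. Multiply (6), (7) and (8) over the channels. By Cauchy–Schwarz,
$$
\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}
\ge\frac{(1-2\theta)^{2r}}{e^{2r\theta}+B}
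\ge1-6r\theta-B=1-\frac\delta2-B .\qquad∎
$$

## Appendix C. Proof of Theorem 1

Use the parameters of Section 5. Set $\rho=R\sqrt p$, and let $L$ be the least integer with $2^{2-L}p\rho/\eta\le\lambda/4$. Then $L=O(\log(pr/(\eta\delta)))$. Put $s=4p^2rL$ and
$$
\Delta_0=(s+4p)\log d+\log(2\Lambda/\delta).
$$
For a sufficiently large absolute $C$, we have $\Delta\ge\Delta_0+pr\log(2\sqrt{pr})$.

If $\kappa_\Delta(V)>0$, then (3) gives $s+2p<q(V)<d$. In particular, there is nothing to prove unless $s+2p<d$. Let the head consist of the $s$ steering rows and $d-s$ independent standard Gaussian rows.

Theorem 4 supplies the steering neurons, the maps $\nu_c$ and the anchors. None of them depends on the Gaussian rows. Let $F$ contain all other neurons, and put
$$
t=|F|=d-s-2p,\qquad \varepsilon=\frac{e^{-\kappa_\Delta(V)/r}}{2\sqrt{pr}} .
$$

We bound (4). The subspace $E(\sigma,\sigma')$ is cut out of $V$ by at most $p$ equations $h_a=h_b$, so it takes at most $d^{2p}$ values. If it equals $E$, then the uniform permutation $\sigma'\sigma^{-1}$ of $F$, extended by the identity, fixes $E$ pointwise. Hence
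$$
\Pr\big(E(\sigma,\sigma')=E\big)\le\frac{d!\,e^{-H(E)}}{t!}\le d^{s+2p}e^{-H(E)} .
$$
For $E\ne0$, the definition of $\kappa_\Delta$ gives
$$
\varepsilon^{-r\dim E}\le e^{H(E)-\Delta}(2\sqrt{pr})^{pr}\le e^{H(E)-\Delta_0}.
$$
Thus $B\le\Lambda d^{s+4p}e^{-\Delta_0}=\delta/2$.

By Theorem 5, a good placement exists with probability at least $1-\delta$. Together with the anchor and steering assignments, it uses every row exactly once. Its error is at most $2\sqrt{pr}\,\varepsilon=e^{-\kappa_\Delta(V)/r}$.

For the bound on the gap, take a union bound over the clients. If some $\kappa_\Delta(V_i)\le0$, the claimed bound is at least one and $W=0$ suffices. ∎

## Appendix D. Proof of Theorem 2

Let $Q_i$ be an orthonormal basis of $E_i$, and put $\alpha=(pr)^{-1/2}$. Consider the tuples of matrices $T_i\in\mathbb R^{\dim E_i\times r}$ with entries in $[-\alpha,\alpha]$. They form a cube in $\mathbb R^{Jr}$, and each gives admissible soft matrices $M_i=Q_iT_i$.

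There are $\exp\sum_iH(E_i)$ possible tuples $(P_iQ_i)_i$. For each of them, the set
$$
\mathcal L=\{(Q_i^\top P_i^\top W)_i:\ W\in\mathbb R^{d\times r}\}
$$
is a linear space of some dimension $m\le dr$. If $\varepsilon>\mathrm{Gap}$, the $\varepsilon$-neighborhoods of these spaces in maximum norm cover the cube.

In a basis matrix of $\mathcal L$, choose $m$ rows with maximal absolute determinant. By Cramer's rule, every other coordinate on $\mathcal L$ is a combination of these $m$ coordinates with coefficients in $[-1,1]$. For a point in the neighborhood, the chosen coordinates thus confine each other coordinate to an interval of length $2(m+1)\varepsilon$.

Put $x=(dr+1)\varepsilon/\alpha$. If $x\ge1$, then $\varepsilon$ is already at least the claimed bound. Otherwise each neighborhood covers at most a fraction $x^{Jr-m}\le x^{r(J-d)}$ of the cube. Therefore
$$
x^{r(J-d)}\exp\sum_iH(E_i)\ge1.
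$$
Rearrange and let $\varepsilon$ decrease to $\mathrm{Gap}$. ∎

## Appendix E. Proof of Theorem 7

### E.1 Random subspaces

Write $V$ as the column span of a standard Gaussian matrix $G\in\mathbb R^{d\times p}$ with rows $\gamma_a$. We may take $u_a=(G^\top G)^{-1/2}\gamma_a$.

**Lemma 9.** Almost surely, the differences along any forest on $[d]$ with at most $p$ edges are linearly independent. For $0<\zeta<1$, with probability at least $1-\zeta$, the subspace is $\eta$-separated with $\log(1/\eta)=O(p\log d+\log(1/\zeta))$.

**Proof.** Differences along a cycle are dependent, so only forests matter. Fix a forest with at most $p$ edges and mark one edge.

The means of the $\gamma_a$ on the two subtrees joined by that edge are independent of all unmarked differences. Given the unmarked differences, the marked one is therefore Gaussian with covariance at least $I/d$. Its distance from their span is at most $x$ with probability at most $x\sqrt d$. This proves the first assertion.

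There are at most $d^{2p}$ marked forests. Take $x=\zeta d^{-2p-1}/2$. With probability at least $1-\zeta/2$, all these distances exceed $x$. The corresponding least singular values are then at least $x/\sqrt p$.

Passing from $\gamma_a$ to $u_a$ divides them by at most $\|G\|$. By Markov's inequality, $\|G\|^2\le2dp/\zeta$ with probability at least $1-\zeta/2$. ∎

### E.2 The four rows

**Row A.** By Lemma 9, the ties on a nonzero $E\subset V$ contain no forest with $p$ edges. Thus $\sum_k(d_k-1)\le p-1$. Since $d_k!\le p^{d_k-1}$,
$$
\log d!-p\log p\le H(E)\le\log d! .
$$
This gives the capacity.

With $\zeta=1/(nd)$, all clients have $\log(1/\eta)=O(p\log d)$ with probability at least $1-1/d$. Then $\Delta=O(p^3r\log^2d)=o(\log d!)$. Theorem 1 gives the upper bound on the gap. Theorem 2 with $E_i=V_i$ gives the lower bound.

**Row B.** Here $u_a\in d^{-1/2}\{\pm1\}^p$. Independent differences form $2d^{-1/2}$ times an integer matrix with norm at most $p$ and Gram determinant at least one. We may therefore take $\eta=p^{-p}d^{-1/2}$.

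Let $\dim E=j$. The sign patterns of a tied class lie in an affine space of dimension $p-j$. Some $p-j$ coordinates determine the rest on that space, so it contains at most $2^{p-j}$ patterns. Each class thus has at most $2^{-j}d$ neurons, and there are at most $2^p$ classes. The standard entropy bound for multinomial coefficients gives
$$
H(E)\ge\sum_kd_k\log\frac d{d_k}-2^p\log(d+1)\ge jd\log2-2^p\log(d+1).
$$
Also $H(V)\le pd\log2$. This gives the capacity, and Corollary 3 gives the gap.

**Rows C and D.** Let $E_i$ be the span of the stated vector. Then $H(E_i)$ is at most $d\log2$ or $\log d$, respectively. Apply Theorem 2. ∎

## Appendix F. Proof of Theorem 6

Constants in this proof depend only on $p,r,k$, and $d$ is large in terms of $p,r,k,\xi$. Put $\delta=d^{-k-2}$. By Lemma 9, outside an event of probability $d^{-k-1}$, we may take $1/\eta=d^{O(1)}$. The quantities $R$, $1/\lambda$ and $\Lambda$ are then $d^{O(1)}$.

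**Steering with a constant number of rows.** Set aside $r$ disjoint reserves of $\lfloor\xi d/r\rfloor$ neurons, one for each channel. Let $m=\lceil d^{1/(2p)}\rceil$, and divide $[-2,2]^p$ into cells of side $1/m$. Standard Chernoff and Gaussian singular value bounds show that, except with probability $o(d^{-k-1})$:

- every cell contains $\gamma_a$ for at least $c_0\xi d\,m^{-p}+1$ neurons of each reserve, where $c_0>0$ is a constant;
- the singular values of $G$ lie in $[\sqrt d/2,\,2\sqrt d]$.

Suppose that fewer than $c_0\xi d$ neurons of a reserve have been used. Then fewer than $m^p$ cells are *depleted*, meaning that they hold at most one unused neuron of that reserve.

Given $\|x\|\le1$, choose a nearest $x'\in m^{-1}\mathbb Z^p$. There are $(2m)^p\ge2m^p$ cells $Q\subset[-1,1]^p$. For one of them, neither $Q$ nor $Q+x'$ is depleted. Some distinct unused neurons $a,b$ therefore satisfy
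$$
\|\gamma_a-\gamma_b-x\|_\infty\le\frac3{2m}.
$$

For $\|y\|\le\rho$, apply this with $\omega=2\sqrt d\,\rho$ and $x=(G^\top G)^{1/2}y/\omega$. It gives
$$
\|y-\omega(u_a-u_b)\|\le\frac{6\sqrt p}{m}\,\rho\le d^{-1/(3p)}\rho .
$$
Such a pair can be found by trying all unused pairs.

Start from $\rho=R\sqrt p$ and repeat, multiplying $\rho$ by $d^{-1/(3p)}$ each time. After $L_0=O(1)$ pairs per channel, we obtain maps $\nu_c$ as required in Section 5. Their weights are fixed in advance.

**The rounds.** Let $t=\lceil C_0/\xi\rceil$ for a large constant $C_0$, and run
$$
K=\left\lfloor\frac{(1-2\xi)d}{t+2p}\right\rfloor
$$
rounds. Each round has its own steering rows and $t+2p$ fresh Gaussian rows. In total, at most $2L_0d/t<c_0\xi d$ neurons are used from each reserve, so steering remains available.

In each round, take any $2p$ unused neurons outside the reserves as anchors. Their $p$ differences are independent by Lemma 9. Let $F$ be the other unused neurons outside the reserves. Throughout, $|F|-t\ge\xi d$.

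For two placements, the edges $\sigma(j)\to\sigma'(j)$ with distinct endpoints form disjoint paths and cycles. They contain a forest with at least half as many edges. By Lemma 9, $E(\sigma,\sigma')\ne0$ therefore forces agreement on at least $t-2p$ indices. Hence
$$
\Pr\big(E(\sigma,\sigma')\ne0\big)\le t^{2p}(\xi d)^{-(t-2p)} .
$$

Take $\varepsilon=d^{-(t-C_1)/(pr)}$, where $C_1$ is a large constant chosen before $C_0$. Since $\Lambda/\delta=d^{O(1)}$, equation (4) gives $B\le\delta/2$. With probability at least $1-\delta$, one round thus reduces a target of norm at most one to a residual of norm at most
$$
\chi=d^{-(t-C_1-1)/(pr)}\ \ge\ 2\sqrt{pr}\,\varepsilon .
$$

Multiply the rows of round $j$ by $\chi^{j-1}$, and apply that round to the current residual divided by $\chi^{j-1}$. The residual and the unused neurons are independent of the Gaussian rows of round $j$. Theorem 5 therefore applies conditionally on the earlier rounds. Pad the head with zero rows, and assign these to the neurons left at the end.

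The total failure probability is at most $K\delta+2d^{-k-1}\le d^{-k}$. For large $C_0$ we have $K(t-C_1-1)\ge(1-3\xi)d$, so the error is at most
$$
\chi^K\le(d!)^{-(1-3\xi)/(pr)}.
$$
Each round tests at most $d^t$ placements at polynomial cost. The total cost is $d^{O(1/\xi)}$. ∎

## Appendix G. Additional Result for Full-Rank Features

A standard vertex-rounding argument shows that the error vanishes with width even without a subspace assumption.

**Theorem 10.** Let $2r$ divide $d$. Let $h\in\mathbb R^d$ be random with $\mathbb Eh_a^2\le1$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\mathbb Ehh^\top$. Suppose that $M$ has zero column sums and $|M_{ac}|\le1/d$. Let $W$ contain $d/(2r)$ copies of each row $\pm(r/d)e_c$. For every $k<d$, linear programming finds a permutation $P$ with
$$
\big(\mathbb E\|W^\top Ph-M^\top h\|^2\big)^{1/2}\le2r\left(\frac{(k+2)r}{d}+\sqrt{\frac{\mu_{k+1}}d}\right).
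$$

Since $\mu_{k+1}\le d/(k+1)$, the bound tends to zero for fixed $r$ and $k=\lfloor d^{2/3}\rfloor$. If $\mathbf 1^\top h=0$, centering the columns of $M$ does not change the message.

**Proof.** Put $\omega=r/d$. Assign neuron $a$ to the row type $\pm\omega e_c$ with fractional weight
$$
\frac1{2r}\pm\frac{M_{ac}}{2\omega}\ \ge0.
$$
Each neuron has total weight one, and each type has total weight $d/(2r)$. The averaged rows form $M$.

Keep these $d+2r$ constraints. Add $kr$ constraints requiring the message to equal $M^\top h$ for $h$ in the top $k$ eigenspace. A vertex of the resulting polytope has at most $d+(k+2)r$ nonzero weights. Hence at most $(k+2)r$ neurons are split between types.

Let $M'$ be the averaged matrix at this vertex. Give the split neurons the leftover rows, obtaining $M''=P^\top W$. Write $h=h'+h''$, where $h'$ is the projection onto the top eigenspace. Then
$$
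(M''-M)^\top h=(M''-M')^\top h'+(M''-M)^\top h'' .
$$
All rows of $M,M',M''$ have norm at most $\omega$, and $\mathbb E(h'_a)^2\le\mathbb Eh_a^2\le1$. The two terms therefore have root mean square at most $2\omega(k+2)r$ and $2\omega\sqrt{d\mu_{k+1}}$, respectively. ∎
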